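\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\st}{st}

\title{A Necessary and Sufficient Condition for\\ Oblivious Truth Learning in a Social Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a graph guess a hidden bit one at a time. Each is Bayesian, and sees one noisy private signal and the guesses of the neighbors that went before it. Lu, Chong, Lu and Gao proved that the agents can be ordered so that almost all of them are right, provided the graph has a large induced star whose leaves can be deleted without cutting off many vertices. We replace this by a much weaker condition and prove a converse. The condition is that almost every agent lies in a component with a large induced star or a large \emph{branching rank}, a parameter defined by a three-branch recursion. It is sufficient in the original model, where all signals are equally accurate. It holds for all connected graphs with average degree and diameter $n^{o(1)}$, and for all connected graphs with bounded clique number and growing pathwidth. The condition is necessary and sufficient for a single ordering to succeed under every bounded assignment of accuracies to the agents. With equal accuracies it is necessary on forests, but not in general: we construct networks of maximum degree $5$ and pathwidth at most $8$ that learn.
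\end{abstract}

\section{Introduction}

Suppose a group of laboratories must each declare whether a product is contaminated. Every laboratory runs one unreliable test. It also hears the verdicts of those partners that have already spoken, but it does not see their data. Together the tests determine the answer almost perfectly. Whether the verdicts do depends on who hears whom, and on who speaks first.

If everybody hears everybody, a few early mistakes can persuade all later agents to disregard their own evidence~\cite{Banerjee,BHW,SS}. A sparser network can prevent such a cascade. Lu, Chong, Lu and Gao~\cite{LCLG} asked which networks have a decision order under which the expected fraction of correct agents tends to one. They call this \emph{asymptotic truth learning}. Their main theorem~\cite[Theorem~3]{LCLG} gives a sufficient condition for Bayesian agents. Some vertex $v$ should have an independent set $S$ of neighbors with $|S|\to\infty$ and $|S|=o(n)$, and the component of $v$ in $G-S$ should contain all but $o(n)$ vertices. This condition never holds at bounded degree, and they treat the grid and the butterfly by separate constructions.

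The orderings in~\cite{LCLG} depend only on the graph, and the authors note that their results extend to agents whose accuracies vary within a fixed interval. Such a guarantee is useful because a scheduler may know the network without knowing how reliable each agent is. We call it \emph{oblivious truth learning}, and we determine exactly which networks support it.

\subsection{Our Contribution}

Let $d(G)$ be the number of leaves of a largest induced star. Let $b(G)$ be the branching rank, where rank $h+1$ means that three mutually nonadjacent connected pieces of rank $h$ are attached to a fourth connected piece. Put $\rho(G)=\max\{d(G),b(G)\}$.

\smallskip\noindent\textbf{(i) Bounded $\rho$: no oblivious truth learning.}
If $\rho(G)$ is bounded, then for every ordering there are accuracies, bounded away from $1/2$ and $1$, under which every agent repeats a single private signal (Theorem~\ref{thm:negative}). No information is aggregated anywhere in the network.

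\smallskip\noindent\textbf{(ii) Growing $\rho$: truth learning.}
Every connected graph has an ordering with average error $O(\log\rho/\rho)$ as $\rho\to\infty$, and this rate is best possible. Together with (i), this characterizes oblivious truth learning on arbitrary graph families (Theorem~\ref{thm:main}). Already for equal accuracies it strengthens the theorem of~\cite{LCLG} in two ways. The star may be replaced by branching, and nothing has to be assumed about connectivity after a deletion.

\smallskip\noindent\textbf{(iii) New classes of networks that learn.}
Connected graphs of bounded clique number learn as soon as their maximum degree or pathwidth tends to infinity. So do all connected graphs with average degree and diameter $n^{o(1)}$. Neither statement requires a random graph model.

\smallskip\noindent\textbf{(iv) The converse for equal accuracies.}
On forests our condition is necessary even for equal accuracies (Theorem~\ref{thm:forest}). On general graphs it is not, because some networks of bounded degree and bounded pathwidth learn (Theorem~\ref{thm:thin}). Thus the unequal accuracies in (i) cannot be avoided.

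\subsection{Related Work}

The closest work is~\cite{LCLG}. From it we take the plan of first producing one accurate action and then spreading it, as well as the use of binary trees for aggregation. Letting some agents act in isolation as ``guinea pigs'' was studied by Sgroi~\cite{Sgroi}. \'Uradn\'ik, Wang and Gao~\cite{UWG} showed that optimizing the ordering of a directed network is NP-hard. Random orderings are studied in~\cite{Bahar,Arieli,GXG}. In the last of these, Guo, Xiong and Gao also exhibit a fixed ordering that stops learning when the common accuracy is raised. Our result (i) likewise uses better signals to prevent learning, but it applies to every ordering of every graph with bounded $\rho$.

Sugano~\cite{Sugano} and Chen~\cite{Chen} design infinite deterministic networks in which every late agent learns. Chen also shows that learning fails if the predecessors observed by each agent form a clique. Drakopoulos, Ozdaglar and Tsitsiklis~\cite{DOT} rule out equilibrium learning when each agent observes a fixed number of immediate predecessors. The networks in (iv) wait for a rare and very informative run of signals. This idea comes from Cover's finite-memory tests~\cite{Cover}. The difficulty here is to make Bayesian agents record the run.

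Branching rank is modeled on the three-branch description of the pathwidth of trees~\cite{EST}. Hickingbotham and Joret~\cite{HJ} proved that graphs excluding an induced star and a forest induced minor have path decompositions whose bags have bounded independence number. Apart from its explicit constant, our Lemma~\ref{lem:sweep} follows from their theorem. We include a short direct proof. We also use unique-maximum colorings~\cite{CKP}, and the technique of coloring intervals by successive hitting sets~\cite{CS}.

\section{Models and Problem Definition}

Let $G=(V,E)$ be an undirected graph on $n$ agents, and let the ground truth $\theta$ be a fair bit. Given $\theta$, the private signals $s_v\in\{0,1\}$ are independent, and $s_v=\theta$ with probability $q_v$. Throughout we fix $q\in(1/2,1)$ and write
\[
p=1-q,\qquad \gamma=4pq<1 .
\]
A \emph{profile} is a vector $\bq=(q_v)\in[q,1)^V$. The \emph{uniform profile}, with $q_v=q$ for all $v$, gives the model of~\cite{LCLG}.

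The agents act in an order $\sigma$. Agent $v$ sees $s_v$ and the actions of the set $N_\sigma(v)$ of its earlier neighbors. It then announces a most likely value $a_v$ of $\theta$. Ties may be broken by any rule that uses the agent's observations and private coins, and our bounds hold for all such rules. The graph, ordering, profile and rules are known to the agents. We write
\[
\ell(v)=\PP(a_v=\theta),\qquad L_\sigma(G,\bq)=\frac1n\sum_{v\in V}\ell(v).
\]
Let $D(v)$ be the set of \emph{ancestors} of $v$, that is, the vertices with a $\sigma$-increasing path to $v$, including $v$ itself. An agent does at least as well as any fixed rule applied to its observations. This gives the standard monotonicity property~\cite{ADLO,LCLG}:
\begin{equation}\label{eq:mono}
\ell(v)\ge \ell(u)\ge q\qquad\text{for all }u\in D(v).
\end{equation}

A \emph{family} $\F$ is a sequence of graphs with $n\to\infty$. We consider two objectives.
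\begin{itemize}
\item $\F$ achieves \emph{asymptotic truth learning} if its graphs have orderings with $L_\sigma(G,\bq)\to1$ for the uniform profile.
\item $\F$ achieves \emph{oblivious truth learning} if its graphs have orderings such that, for every fixed $\beta\in[q,1)$, we have $\inf\{L_\sigma(G,\bq):\bq\in[q,\beta]^V\}\to1$.
\end{itemize}
The second objective implies the first.

\smallskip\noindent\textbf{Graph parameters.}
For $X\subseteq V$, let $\alpha(X)$ be the independence number of $G[X]$, and let $N[X]$ consist of $X$ and its neighbors. We call $X$ \emph{connected} if $G[X]$ is nonempty and connected. Two disjoint sets are \emph{adjacent} if an edge joins them, and \emph{separated} otherwise. The \emph{star number} is $d(G)=\max_v\alpha(N[v])$.

The \emph{branching rank} $b(X)$ of a nonempty set $X$ is the largest integer allowed by the following rules. Always $b(X)\ge0$. Further, $b(X)\ge h+1$ if $X$ contains disjoint connected sets $C,A_1,A_2,A_3$ such that
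\begin{enumerate}
\item $A_1,A_2,A_3$ are pairwise separated, and each has branching rank at least $h$;
\item $C$ is adjacent to each of $A_1,A_2,A_3$.
\end{enumerate}
Any number of edges may join $C$ to $A_i$. Enlarging $X$ cannot decrease $b(X)$. We set $b(G)=b(V)$ and $\rho(G)=\max\{d(G),b(G)\}$.

A \emph{path decomposition} is a sequence of bags $B_1,B_2,\ldots\subseteq V$ such that every edge lies in a bag, and every vertex lies in a nonempty run of consecutive bags. The bags that meet a connected set are then also consecutive. The \emph{pathwidth} $\pw(G)$ is the least possible size of a largest bag, minus one. The usual three-branch argument gives
\begin{equation}\label{eq:pw}
b(G)\le\pw(G).
\end{equation}
Indeed, suppose inductively that $A_t$ has $h+1$ vertices in the bag $B_{i_t}$, where $i_1\le i_2\le i_3$. Then $B_{i_2}$ also meets the connected set $A_1\cup C\cup A_3$, so it contains $h+2$ vertices of $X$.

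\section{Obstacles to Truth Learning}\label{sec:negative}

The empty graph and the complete graph are the standard networks that fail to learn, and both have $\rho=1$. We show that every constant bound on $\rho$ is an obstacle once accuracies may differ.

\subsection{Graphs of bounded $\rho$}

\begin{theorem}\label{thm:negative}
For every $h$ there is $\beta=\beta(h,q)<1$ with the following property. For every graph $G$ with $\rho(G)\le h$ and every ordering $\sigma$, there are a profile in $[q,\beta]^V$ and a map $o:V\to V$ such that $a_v=s_{o(v)}$ always holds for all $v$. In particular, $\ell(v)\le\beta$ for every agent.
\end{theorem}

We will arrange that each agent has one ancestor whose signal outweighs everything else the agent hears. The difficulty is to do this with a bounded number of accuracy levels. The first step lays the graph out along a line. Its proof is in Appendix~\ref{app:negative}.

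\begin{lemma}\label{lem:sweep}
Every graph $G$ has a path decomposition with $\alpha(B_i)\le 10\cdot4^{b(G)}d(G)$ for all $i$.
\end{lemma}

The second step chooses the levels. It uses the bound on the branching rank again, since bounds on $d(G)$ and $\alpha(B_i)$ alone would not suffice (see Section~\ref{sec:chain}).

\begin{lemma}\label{lem:color}
Let $b=b(G)$, and suppose $G$ has a path decomposition with $\alpha(B_i)\le k$ for all $i$. Put $K=5(k+1)^{b+2}$. For every ordering there is a coloring $\chi:V\to\{0,\ldots,K\}$ such that, for each $v$, the largest color in $D(v)$ occurs exactly once in $D(v)$.
\end{lemma}

\begin{proof}
Since $D(v)$ is connected, $I(v)=\{i:B_i\cap D(v)\ne\emptyset\}$ is an interval. We measure how deeply these intervals are nested. Every vertex has $\dep(v)\ge1$, and $\dep(v)\ge j+1$ if $I(v)$ contains five pairwise disjoint intervals $I(u)$ with $\dep(u)\ge j$. The depth $\dep(v)$ is the largest value allowed by these rules.

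\medskip\noindent\textbf{Bound the depth.}
For $W\subseteq V$ and a bag index $i$, define
\[
\Phi(W,i)=\sum_{A}(k+1)^{b(A)},
\]
where $A$ ranges over the components of $G[W]$ that meet $B_i$. There are at most $k$ such components, so $\Phi(W,i)\le k(k+1)^b$. We prove the following by induction on $j$.
\begin{quote}
If $\dep(v)\ge j$, there are $W$ and $i$ such that $\Phi(W,i)\ge j$ and $I(w)\subseteq I(v)$ for all $w\in W$.
\end{quote}
For $j=1$, take $W=\{v\}$ and any bag containing $v$.

Now let $\dep(v)\ge j+1$ and $I(v)=[x,y]$. Among the five intervals in the definition, the middle three, say $I(u_1),I(u_2),I(u_3)$, contain neither $x$ nor $y$. Let $(W_t,i_t)$ be the pair given by induction for $u_t$. Every bag meeting $W_t$ has its index in $I(u_t)$. Hence $W_1,W_2,W_3$ are pairwise separated, and $i_t\in[x,y]$.

Take increasing paths to $v$ from a vertex of $B_x$ and from a vertex of $B_y$, and let $C$ be the union of their vertex sets. This set is connected, so it meets every bag with index in $[x,y]$. For $w\in C$, the interval $I(w)$ lies in $I(v)$ and contains $x$ or $y$. Therefore $C$ is disjoint from each $W_t$. Put $W=C\cup W_1\cup W_2\cup W_3$.

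Let $m_t$ be the largest rank of a component of $G[W_t]$ adjacent to $C$, with $m_t=-1$ if there is none. Relabel so that $m_1$ is the smallest of the three. By the definition of branching rank, the component of $G[W]$ containing $C$ has rank at least $m_1+1$. It contributes at least $(k+1)^{m_1+1}$ to $\Phi(W,i_1)$. The components of $G[W_1]$ that it absorbs contributed at most $k(k+1)^{m_1}$ to $\Phi(W_1,i_1)$, and nothing if $m_1=-1$. All other components of $G[W_1]$ remain components of $G[W]$. Thus $\Phi(W,i_1)\ge\Phi(W_1,i_1)+1\ge j+1$.

This completes the induction, and shows that $\dep(v)\le k(k+1)^b$ for all $v$.

\medskip\noindent\textbf{Choose the colors.}
For each $j$, we pierce the intervals $I(v)$ with $\dep(v)=j$ greedily. Let $x_{j,1}$ be their smallest right endpoint. As long as some of them lie entirely to the right of $x_{j,m}$, let $x_{j,m+1}$ be the smallest right endpoint among those. Call these the points of level $j$. They have two properties.
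\begin{itemize}
\item If $\dep(v)=j$, then $I(v)$ contains a point of level $j$.
\item If $\dep(v)\le j$, then $I(v)$ contains at most five points of level $j$. Six consecutive points would enclose five disjoint intervals of depth $j$.
\end{itemize}

Let $M_i$ be the set of vertices of $B_i$ with no earlier neighbor in $B_i$. It is independent, so $|M_i|\le k$. Every vertex of $B_i$ has an ancestor in $M_i$. Hence $D(v)$ meets $M_i$ if and only if $i\in I(v)$.

For each point $i=x_{j,m}$, number the vertices of $M_i$, and offer the triple $(j,\,m\bmod5,\,t)$ to the $t$-th one. Each vertex takes the lexicographically largest triple offered to it. There are at most $5k^2(k+1)^b\le K$ triples, and we rename them $1,2,\ldots$ in increasing order. Vertices with no offer get color $0$.

Fix $v$, and let $j$ be the highest level with a point in $I(v)$. By the first property $j\ge\dep(v)$. By the second, the points of level $j$ in $I(v)$ have distinct values of $m\bmod 5$. So the offers of level $j$ made to vertices of $D(v)$ are all different. There is at least one such offer, and none of a higher level. The largest of them is the largest color in $D(v)$, and exactly one vertex of $D(v)$ has it.
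\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Lemmas~\ref{lem:sweep} and~\ref{lem:color} give a coloring $\chi$ whose colors are bounded in terms of $h$. Let $o(v)$ be the vertex of largest color in $D(v)$. Put $\lambda=\log(q/p)$ and define the profile by
\[
\lambda_v:=\log\frac{q_v}{1-q_v}=\lambda\,(h+2)^{\chi(v)}.
\]
Then $q\le q_v\le\beta$ for some $\beta<1$ that depends only on $h$ and $q$.

We prove $a_v=s_{o(v)}$ by induction along $\sigma$. By the induction hypothesis, $v$ observes exactly the signals of the fixed set
\[
O=\{v\}\cup\{o(u):u\in N_\sigma(v)\}\subseteq D(v).
\]
Its posterior log-odds are therefore $\sum_{w\in O}(2s_w-1)\lambda_w$. We have $o(v)\in O$: if $o(v)\ne v$, then $o(v)\in D(u)$ for some $u\in N_\sigma(v)$, and so $o(v)=o(u)$.

Suppose $u,u'\in N_\sigma(v)$ are adjacent, with $u$ earlier, and $o(u)$ and $o(u')$ have the same color. Both lie in $D(u')$, so they are equal. Hence distinct vertices $o(u)$ of one color come from pairwise nonadjacent neighbors of $v$, and there are at most $d(G)\le h$ of them. So $O$ has at most $h+1$ vertices of each color. With $c=\chi(o(v))$ we get
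\[
\sum_{w\in O\setminus\{o(v)\}}\lambda_w\le(h+1)\lambda\sum_{j=0}^{c-1}(h+2)^j=\lambda\big((h+2)^c-1\big)<\lambda_{o(v)}.
\]
Thus $s_{o(v)}$ determines the sign of the log-odds, and $a_v=s_{o(v)}$.
\end{proof}

\subsection{Equal accuracies}

On a forest, the actions that an agent observes are independent given $\theta$. In this case the uniform profile already prevents learning.

\begin{theorem}\label{thm:forest}
For every $h$ there is $\eta=\eta(h,q)>0$ such that, in every forest with $\rho\le h$, under every ordering and the uniform profile, all agents have $\ell(v)\le1-\eta$.
\end{theorem}

The same statement is false for graphs with cycles.

\begin{theorem}\label{thm:thin}
For every $q\in(1/2,1)$ there is a family of connected graphs with maximum degree $5$ and pathwidth at most $8$, and hence with $\rho\le8$, that achieves asymptotic truth learning.
\end{theorem}

In the construction, a rare event is recorded in three bits. The agents who update the record see only two of the bits, so they cannot tell that the event has occurred. A later agent sees all three and obtains very strong evidence. Both theorems are proved in Appendix~\ref{app:negative}.

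\section{Enabling Truth Learning with Stars and Branching}\label{sec:positive}

Our main theorem concerns the following condition on a family $\F$:
\begin{equation}\tag{$\star$}\label{eq:star}
\text{for every fixed $h$, the components $H$ of $G$ with $\rho(H)\le h$ have $o(n)$ vertices in total.}
\end{equation}
For connected graphs it says that $\rho(G)\to\infty$.

\begin{theorem}\label{thm:main}
Let $\F$ be a family of graphs.
\begin{enumerate}
\item If \eqref{eq:star} holds, there are orderings, depending only on the graphs, with $L_\sigma(G,\bq)\to1$ uniformly over all profiles. In particular, $\F$ achieves asymptotic truth learning.
\item $\F$ achieves oblivious truth learning if and only if \eqref{eq:star} holds.
\item If $\F$ consists of forests, it achieves asymptotic truth learning if and only if \eqref{eq:star} holds.
\end{enumerate}
\end{theorem}

Under the hypotheses of~\cite[Theorem~3]{LCLG}, one component has $n-o(n)$ vertices and star number at least $|S|\to\infty$. So that theorem is a special case of part~1.

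\medskip\noindent\textbf{Build an accurate action.}
Let $\pi$ be a sequence of distinct vertices. An ordering $\sigma$ \emph{isolates} $\pi$ if it orders these vertices as $\pi$ does, and none of them has an earlier neighbor outside $\pi$. Their actions then depend only on the signals and coins of vertices in $\pi$. The next lemma delivers an accurate action to any prescribed vertex.

\begin{lemma}\label{lem:aggregate}
Let $X$ be connected with $b(X)\ge h$, and let $r\in X$. There is a sequence $\pi$ of distinct vertices of $X$, ending at $r$, such that $1-\ell(r)\le p\gamma^h$ for every profile and every ordering that isolates $\pi$.
\end{lemma}

\begin{proof}
For $h=0$ take $\pi=(r)$. Assume the lemma for $h$, and let $C,A_1,A_2,A_3$ witness $b(X)\ge h+1$. Take a shortest path in $X$ from $r$ to the union of these four sets. After relabeling, it ends in $C\cup A_3$. Let $C'$ be the union of this path with $C\cup A_3$. Then $C'$ is connected, contains $r$, and is disjoint from and adjacent to both $A_1$ and $A_2$.

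Let $z_0,z_1,\ldots,z_{m+1}$ be a shortest path with $z_0\in A_1$, $z_{m+1}\in A_2$ and all inner vertices in $C'$. Since $A_1$ and $A_2$ are separated, $m\ge1$. Let $R$ be a shortest path in $C'$ from $\{z_1,\ldots,z_m\}$ to $r$, and let $z_i$ be its first vertex. By the minimality of $m$, the sets
\begin{equation}\label{eq:sides}
A_1\cup\{z_1,\ldots,z_{i-1}\}\quad\text{and}\quad A_2\cup\{z_{i+1},\ldots,z_m\}
\end{equation}
are separated. Induction gives a sequence $\pi_1$ in $A_1$ ending at $z_0$, and a sequence $\pi_2$ in $A_2$ ending at $z_{m+1}$. Define
\[
\pi_1'=(\pi_1,z_1,\ldots,z_{i-1}),\qquad \pi_2'=(\pi_2,z_m,\ldots,z_{i+1}),\qquad \pi=(\pi_1',\pi_2',R).
\]

Suppose $\sigma$ isolates $\pi$. As the sets in~\eqref{eq:sides} are separated, $\sigma$ isolates $\pi_1'$ and $\pi_2'$, and hence also $\pi_1$ and $\pi_2$. So $a_{z_{i-1}}$, $a_{z_{i+1}}$ and $s_{z_i}$ are independent given $\theta$. By induction and~\eqref{eq:mono}, each of the two actions is wrong with probability at most $\eps=p\gamma^h$. If $e_\theta$ and $f_\theta$ are their error probabilities in state $\theta$, then $e_0+e_1\le2\eps$ and $f_0+f_1\le2\eps$.

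Agent $z_i$ sees all three bits. In state $\theta$, their majority is wrong with probability at most
\[
e_\theta f_\theta+p\big(e_\theta(1-f_\theta)+f_\theta(1-e_\theta)\big)=p(e_\theta+f_\theta)+(1-2p)e_\theta f_\theta .
\]
Averaging over $\theta$, and using $e_0f_0+e_1f_1\le4\eps^2$ and $\eps\le p$, we obtain
\[
1-\ell(z_i)\le2p\eps+2(1-2p)\eps^2\le4p(1-p)\eps=\gamma\eps .
\]
Finally $z_i\in D(r)$, so~\eqref{eq:mono} gives the same bound for $r$.
\end{proof}

\medskip\noindent\textbf{Spread the accurate action.}
The vertices used for aggregation have already acted, so they cannot relay its result. We therefore confine them to a small set with a connected complement. We use the fact that disjoint connected sets in a connected graph can be \emph{grown} into a partition of all vertices into connected sets. To do so, repeatedly add an unassigned vertex to a set adjacent to it.

\begin{proposition}\label{prop:rate}
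Let $G$ be connected, with $d=d(G)$ and $b=b(G)$.
\begin{enumerate}
\item For each integer $1\le j\le d$, some ordering has $1-L_\sigma(G,\bq)\le j/d+\gamma^{j/2}$ for all profiles.
\item For each integer $1\le j\le b$, some ordering has $1-L_\sigma(G,\bq)\le2^{-j}+\gamma^{b-j}$ for all profiles.
\end{enumerate}
\end{proposition}

\begin{proof}
For part 1 we may assume $d\ge2$. Take a vertex $v$ with $d$ pairwise nonadjacent neighbors, which we call leaves. Grow these $d+1$ singletons into a partition of $V$, and let $A$ be the union of the $j$ smallest leaf parts. Then $|A|\le jn/d$, and $V\setminus A$ is connected.

Let the $j$ leaves in $A$ act first, then $V\setminus A$ in breadth-first order from $v$, and then the rest. The first $j$ agents announce their signals. If $Y$ of them are wrong, Markov's inequality gives
\[
\PP(Y\ge j/2)\le(p/q)^{j/2}\,\mathbb E\big[(q/p)^Y\big]\le(p/q)^{j/2}(2q)^j=\gamma^{j/2}.
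\]
This bounds the error of $v$, and by~\eqref{eq:mono} the error of every vertex outside $A$. Part 1 follows.

For part 2 we find a connected set $A$ such that $b(A)\ge b-j$, $|A|\le2^{-j}n$, and $V\setminus A$ is connected. Start with $A=V$ and repeat the following step $j$ times. Take sets $C,A_1,A_2,A_3$ witnessing the rank of $A$, and grow them into a partition $C',A_1',A_2',A_3'$ of $A$. If $V\setminus A$ is nonempty, it is adjacent to one of the parts, which after relabeling is $C'$ or $A_3'$. Replace $A$ by the smaller of $A_1'$ and $A_2'$. The size of $A$ is at least halved, its rank drops by at most one, and its new complement is connected.

Choose an edge $rw$ with $r\in A$ and $w\notin A$. Begin the ordering with the sequence of Lemma~\ref{lem:aggregate} for $A$ and $r$. Continue with $V\setminus A$ in breadth-first order from $w$, and finish with the rest. Every vertex outside $A$ has $r$ as an ancestor, so its error is at most $\gamma^{b-j}$.
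\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order each component by Proposition~\ref{prop:rate}. Use part 1 with $j=\lceil\sqrt d\rceil$ if $d\ge b$, and part 2 with $j=\lceil b/2\rceil$ otherwise. Given $\eps>0$, there is an $h$ such that every component with $\rho>h$ has average error at most $\eps$ for all profiles. Under \eqref{eq:star} this gives $1-L_\sigma(G,\bq)\le\eps+o(1)$. This proves part 1, and sufficiency in parts 2 and 3.

If \eqref{eq:star} fails, there are $h$ and $\delta>0$ such that infinitely many graphs of $\F$ have at least $\delta n$ vertices in components with $\rho\le h$. Take any ordering of such a graph. Apply Theorem~\ref{thm:negative} to these components, and give all other agents accuracy $q$. The resulting profile lies in $[q,\beta]^V$ and has $L_\sigma(G,\bq)\le1-\delta(1-\beta)$, where $\beta=\beta(h,q)$. For forests, Theorem~\ref{thm:forest} gives $L_\sigma(G,\bq)\le1-\delta\eta$ under the uniform profile.
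\end{proof}

Taking $j=\lceil2\log d/\log(1/\gamma)\rceil$ in part 1 of Proposition~\ref{prop:rate} improves the average error on connected graphs to $O(\log\rho/\rho)$. This rate cannot be improved. Consider the star $K_{1,d}$ with the uniform profile, and suppose $j$ leaves precede the center. These leaves err with probability $p$. Every action depends on at most $j+2$ signals, and so is wrong with probability at least $p^{j+2}$. The average error is therefore at least $\max\{pj/(d+1),\,p^{j+2}\}=\Omega(\log d/d)$.

We now apply the theorem to three classes of connected graphs. By \eqref{eq:star}, it is enough for the hypotheses to hold on a component with $n-o(n)$ vertices.

\subsection{Graphs of Bounded Clique Number}

\begin{proposition}\label{prop:clique}
A family of connected graphs with bounded clique number achieves oblivious truth learning if and only if $\Delta(G)+\pw(G)\to\infty$, where $\Delta(G)$ is the maximum degree.
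\end{proposition}

\begin{proof}
By~\eqref{eq:pw}, a bound on $\Delta+\pw$ gives a bound on $\rho$. Conversely, suppose $\rho$ is bounded. Then all neighborhoods, and all bags from Lemma~\ref{lem:sweep}, have bounded independence number. By Ramsey's theorem they have bounded size, so $\Delta+\pw$ is bounded. Applied to subsequences, this shows that $\rho\to\infty$ exactly when $\Delta+\pw\to\infty$. Now use Theorem~\ref{thm:main}.
\end{proof}

This settles oblivious learning on planar graphs and on graphs of bounded degree. For example, the $m\times m'$ grid achieves it exactly when $\min\{m,m'\}\to\infty$.

\subsection{Small-World Graphs}

Social networks typically have few edges and short distances. These two properties alone guarantee a good ordering. The proof is in Appendix~\ref{app:positive}.

\begin{proposition}\label{prop:small}
Every family of connected graphs with average degree $n^{o(1)}$ and diameter $n^{o(1)}$ achieves oblivious truth learning, and hence asymptotic truth learning.
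\end{proposition}

This covers butterflies, hypercubes and all bounded-degree expanders. The diameter bound cannot be relaxed to $n^\eps$ for any fixed $\eps>0$. Let $T_1$ be a path on $m$ vertices, rooted at an end. Form $T_{t+1}$ from such a path by joining each of its vertices to the root of its own copy of $T_t$. For fixed $t$, the tree $T_t$ has maximum degree at most $3$, pathwidth at most $t$ and diameter $O(n^{1/t})$. By Theorem~\ref{thm:forest} it does not learn.

\subsection{Chains of Cliques}\label{sec:chain}

Branching rank also detects aggregation that uses no induced branching tree. Let $G_h$ have vertex set $\{1,\ldots,5^h\}\times\{0,\ldots,h\}$, with two vertices adjacent when their first coordinates differ by at most one. Then $d(G_h)\le2$, so every induced tree is a path. Moreover, $G_h$ has a path decomposition whose bags are cliques.

Nevertheless $b(G_h)\ge h$. Let $C$ be the top row, and cut the remaining rows into five blocks of $5^{h-1}$ consecutive columns. The first, third and fifth blocks are pairwise separated copies of $G_{h-1}$, and each is adjacent to $C$. So these graphs achieve oblivious truth learning.

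\section{Conclusions}

Large induced stars and large branching rank each allow Bayesian agents to be ordered so that almost all of them learn. They are the only mechanisms that work for every bounded profile of accuracies. Two questions remain open. First, under the uniform profile some families of bounded $\rho$ learn and others do not, and we have not classified them beyond forests. Second, the upper bound $\beta$ in Theorem~\ref{thm:negative} depends on $\rho$. We do not know whether \eqref{eq:star} remains necessary when the accuracies are confined to one prescribed interval of positive length.

\appendix

\section{Proofs in Section~\ref{sec:negative}}\label{app:negative}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Write $d=d(G)$ and $b=b(G)$. For an induced subgraph $H$ and $Z\subseteq V(H)$, let $\partial_HZ$ be the set of vertices of $Z$ with a neighbor in $V(H)\setminus Z$. Call $Z$ \emph{$k$-sweepable in $H$} if it can be listed so that every prefix $Y$ has $\alpha(\partial_HY)\le k$. Put $k_0=d$ and $k_{h+1}=4(k_h+d)$, so that $k_h=(7\cdot4^h-4)d/3$.

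We claim that for every $h$, every induced subgraph $H$ and every $r\in V(H)$, there is a set $Z\ni r$ that is $k_h$-sweepable in $H$ and satisfies one of the following:
\begin{itemize}
\item[(A)] $\partial_HZ=\emptyset$;
\item[(B)] some connected set $S\ni r$ has $b(S)\ge h$ and $\partial_HZ\subseteq N_H[S]\subseteq Z$.
\end{itemize}
For $h=0$, take $S=\{r\}$ and $Z=N_H[r]$.

Assume the claim for $h$. We build disjoint sets $Z_0,Z_1,\ldots$ and sets $S_0,S_1,\ldots$, starting from $Z_0=N_H[r]$ and $S_0=\{r\}$. At stage $j\ge1$, let $U_j=Z_0\cup\cdots\cup Z_{j-1}$, and call $Z_i$ \emph{open} if it meets $\partial_HU_j$. Stop if the number of open sets is zero or four. Otherwise take the open set of smallest index, and choose an edge $z_jr_j$ of $H$ with $z_j$ in that set and $r_j\notin U_j$. Apply the claim for $h$ to $H-U_j$ and $r_j$, obtaining a set $Y_j$.
\begin{itemize}
\item If (A) holds, put $Z_j=Y_j$ and $S_j=\emptyset$.
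\item Otherwise (B) holds with a connected set $A_j\ni r_j$. Put $Z_j=Y_j\cup(N_H[z_j]\setminus U_j)$ and $S_j=A_j\cup\{z_j\}$.
\end{itemize}
A set that is not open never becomes open later, so a stage adds at most one open set. Every stage covers a new vertex, so the process stops.

Let $O_i=Z_i\cap\partial_HU_{i+1}$. It contains every vertex of $Z_i$ that lies on the boundary at a later time. The construction gives
\begin{equation}\label{eq:invariant}
O_i\subseteq N_H[S_i]\subseteq U_{i+1},\qquad \alpha(O_i)\le k_h+d .
\end{equation}
Each $z_j$ lies in some $O_i$ with $i<j$. Hence $S_0\cup\cdots\cup S_j$ is connected for every $j$.

Let $Z=\bigcup_jZ_j$ and $S=\bigcup_jS_j$. List $Z_0,Z_1,\ldots$ in turn, starting each $Z_j$ with the listing of $Y_j$ when $j\ge1$. Prefixes inside $Z_0$ have independence number at most $d$. Consider a prefix that ends inside $Z_j$, where $j\ge1$. Its boundary is covered by at most three sets $O_i$, the boundary in $H-U_j$ of a prefix of $Y_j$, and $N_H[z_j]$. So $Z$ is $k_{h+1}$-sweepable.

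If the process stops with no open set, then (A) holds. Otherwise let $i_0<i_1<i_2<i_3$ index the open sets. Stages $i_1,i_2,i_3$ used case (B), since case (A) never produces an open set. The set $Z_{i_0}$ was open at these three stages. So each of $z_{i_1},z_{i_2},z_{i_3}$ lies in some $O_i$ with $i\le i_0$. By~\eqref{eq:invariant},
\[
C=S_0\cup\cdots\cup S_{i_0}\cup\{z_{i_1},z_{i_2},z_{i_3}\}
\]
is a connected subset of $U_{i_0+1}$. It is therefore disjoint from $A_{i_1},A_{i_2},A_{i_3}$, and it is adjacent to each of them. These three sets are pairwise separated, because $N_H[A_i]\subseteq U_{i+1}$ and $A_j\cap U_j=\emptyset$. Thus $b(S)\ge h+1$, and~\eqref{eq:invariant} gives the rest of (B). The claim is proved.

Apply the claim with $h=b+1$ to each component of $G$. Case (B) is impossible, so the whole component is $k_{b+1}$-sweepable. Concatenate the listings to get $v_1,\ldots,v_n$. The bags $B_i=\{v_i\}\cup\partial_G\{v_1,\ldots,v_{i-1}\}$ form a path decomposition, and $\alpha(B_i)\le k_{b+1}+1\le10\cdot4^bd$.
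\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
The forest has maximum degree at most $h$. The sets $D(u)$ for $u\in N_\sigma(v)$ lie in different components of $G-v$. So the inputs of $v$, meaning its signal and the actions it observes, are independent given $\theta$.

Define the Strahler number $\st(v)$ as follows. It is $0$ if $N_\sigma(v)=\emptyset$. Otherwise it is the maximum of $\st(u)$ over $u\in N_\sigma(v)$, increased by one if the maximum is attained more than once. If $\st(v)\ge j+1$, then $v$ has two proper ancestors with Strahler number at least $j$ and disjoint ancestor sets. To find them, walk backwards from $v$ to a vertex where the value $\st(v)$ was created by an increase.

We show by induction that $\st(v)\ge2j$ implies $b(D(v))\ge j$. If $\st(v)\ge2j+2$, two applications of the last observation give proper ancestors $u_1,u_2,u_3$ with $\st(u_t)\ge2j$ and pairwise disjoint ancestor sets. Disjoint ancestor sets are separated. Let $C=D(v)\setminus\bigcup_tD(u_t)$. An increasing path from a vertex of $C$ to $v$ stays in $C$, so $C$ is connected. It is adjacent to each $D(u_t)$ because $D(v)$ is connected. Hence $b(D(v))\ge j+1$. It follows that $\st(v)\le2h+1$ for all $v$.

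Let $e_\theta(v)$ be the error probability of $v$ in state $\theta$. By~\eqref{eq:mono}, $e_0(v)+e_1(v)\le2p<1$. So every input is strict evidence for the state that it names. Define a decreasing sequence by $\eta_{-1}=p$ and $\eta_j=(q-p)\eta_{j-1}^{2h}$. We prove along $\sigma$ that
\[
e_0(v),\,e_1(v)\ \ge\ \eta_{\st(v)} .
\]
By symmetry we treat only $e_1$. The bound is clear if $N_\sigma(v)=\emptyset$.

Otherwise let $j=\st(v)$ and $\xi=\eta_{j-1}$, and choose $u\in N_\sigma(v)$ with the largest Strahler number. All other earlier neighbors have Strahler number less than $j$. So besides $a_u$ there are at most $h$ inputs, and each errs with probability at least $\xi$ in both states. Their joint likelihood ratio in favor of state $1$ is always at most $\xi^{-h}$. There are two cases.
\begin{itemize}
\item Suppose $e_1(u)<(q-p)\xi^h$. Since $1-e_0(u)\ge q-p$, the action $a_u=0$ has likelihood ratio $e_1(u)/(1-e_0(u))<\xi^h$. So $a_u=0$ forces $a_v=0$, and $e_1(v)\ge e_1(u)\ge\eta_j$.
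\item Suppose $e_1(u)\ge(q-p)\xi^h$. Agent $v$ announces $0$ when all its inputs are $0$. So $e_1(v)\ge e_1(u)\xi^h\ge\eta_j$.
\end{itemize}
The theorem follows with $\eta=\eta_{2h+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
We specify whom each agent observes. This relation is acyclic. We take $G$ to be its underlying graph and $\sigma$ to be any compatible ordering. We use the same symbol for an agent and its action.

\medskip\noindent\textbf{The gadget.}
Fix $T\ge2$, and let $M$ be large. A \emph{ladder} has agents $u_i,w_i$ for $0\le i\le M$. For $i\ge1$, both $u_i$ and $w_i$ observe $u_{i-1}$ and $w_{i-1}$. Take two disjoint ladders, the second with primed names, and put $c_0=u_M$, $x_0=w_M$ and $c_0'=u_M'$. For $1\le t\le T$ add the following agents.
\begin{itemize}
\item Agent $c_t$ observes $c_{t-1}$, and $c_t'$ observes $c_{t-1}'$. We call these two paths the \emph{rails}.
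\item Agent $x_t$ observes $x_{t-1}$ and one rail agent, namely $c'_t$ for odd $t$ and $c_t$ for even $t$.
\item For $t\ge2$, agent $x_t$ also observes a new agent $y_t$ who observes nobody.
\end{itemize}

Let $\Sigma_i=\sum_{j=0}^i(2pq)^j$. In either state, $u_i$ and $w_i$ are both right with probability $q^2\Sigma_i$, and both wrong with probability $p^2\Sigma_i$. Each of the two ways of disagreeing has probability $\frac12(2pq)^{i+1}$. This follows by induction. Agreement gives odds $q^2/p^2>q/p$, so the next pair copies it. Disagreement gives odds $1$, so the next two agents follow their own signals.

Let $r_M$ be the resulting accuracy of $c_0$ and of $c_0'$. Then $r_M/(1-r_M)\le q^2/p^2$, and $r_M\to r:=q^2/(q^2+p^2)>q$. For large $M$ each rail therefore copies its first bit. Call these bits $c$ and $c'$.

\medskip\noindent\textbf{The decisions of the agents $x_t$.}
We claim that for large $M$ these agents use the following rule.
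\begin{quote}
Agent $x_1$ takes the majority of $x_0$, $c'$ and its signal. For $t\ge2$, agent $x_t$ repeats $x_{t-1}$ unless its rail, $y_t$ and its signal all disagree with $x_{t-1}$.
\end{quote}
First consider the limiting system in which $x_0=c$, the bits $c,c'$ have accuracy $r$ and are independent given $\theta$, and all agents $x_t$ follow the rule. We check that the rule is strictly optimal at every observation. This is clear for $x_1$, since the pair $(x_0,c')$ gives odds $q^4/p^4$ when it agrees and odds $1$ otherwise.

If $c=c'$, all $x_t$ equal this common bit. Given $c\ne c'$, let $f_t$ be the probability that $x_t$ agrees with its own rail when that rail is right. Let $g_t$ be the same probability when that rail is wrong. Consecutive agents see opposite rails, so
\[
f_1=q,\quad g_1=p,\qquad f_{t+1}=1-(1-q^2)g_t,\quad g_{t+1}=1-(1-p^2)f_t .
\]
With $\kappa=(1-p^2)(1-q^2)$, this gives
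\[
f_2=q(1+pq),\quad g_2=p(1+pq),\qquad f_{t+2}=q^2+\kappa f_t,\quad g_{t+2}=p^2+\kappa g_t .
\]
By induction, $1<f_t/g_t<q^2/p^2$ for all $t$.

Now consider $x_{t+1}$. Its own signal and $y_{t+1}$ together multiply its odds by $q^2/p^2$, $1$ or $p^2/q^2$. If its rail disagrees with $x_t$, the odds that $x_t$ is right are $f_t/g_t$. So it strictly prefers to switch when both signals oppose $x_t$, and strictly prefers to repeat $x_t$ otherwise. If its rail agrees with $x_t$, the odds that they are right are
\[
\frac{r\,\big(1-(1-r)g_t\big)}{(1-r)(1-rf_t)}>\frac{r}{1-r}=\frac{q^2}{p^2},
\]
so it strictly prefers to repeat $x_t$. Every one of these observations has positive probability.

As $M\to\infty$, the true law of $(\theta,c,x_0,c')$ converges to its law in the limiting system. For fixed $T$, optimality of the rule consists of finitely many strict inequalities between continuous functions of this law. They all hold for large $M$. Induction on $t$ then shows that the Bayesian agents follow the rule. Fix such an $M$.

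\medskip\noindent\textbf{A rare informative event.}
Let $\mathcal E$ be the event $c=c'\ne x_T$. If $c=c'$ and some $x_t$ equals $c$, then so do all later ones. Hence $\mathcal E$ occurs exactly when $x_0\ne c=c'$, the signal of $x_1$ equals $x_0$, and none of $x_2,\ldots,x_T$ switches. In either state,
\begin{align*}
\mu_+&:=\PP(\mathcal E,\ x_T=\theta\mid\theta)=\tfrac12(2pq)^{M+1}(1-r_M)\,q\,(1-p^2)^{T-1},\\
\mu_-&:=\PP(\mathcal E,\ x_T\ne\theta\mid\theta)=\tfrac12(2pq)^{M+1}\,r_M\,p\,(1-q^2)^{T-1}.
\end{align*}
Both are positive, and
\[
\frac{\mu_-}{\mu_+}\le\frac qp\left(\frac{1-q^2}{1-p^2}\right)^{T-1}.
\]
The right side does not involve $M$. Given $\eps>0$, we choose $T$ at the outset so that it is less than $\eps$.

\medskip\noindent\textbf{The network.}
Take $J$ disjoint copies of the gadget and new agents $v_1,\ldots,v_J$. Agent $v_j$ observes $c_T,c_T',x_T$ in the $j$-th copy, and also $v_{j-1}$ if $j\ge2$. It could announce $x_T$ when $\mathcal E$ occurs in that copy, and repeat $v_{j-1}$ otherwise. The copy is independent of $v_{j-1}$ given $\theta$. So the errors $\eps_j=1-\ell(v_j)$ satisfy
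\[
\eps_j\le(1-\mu_+-\mu_-)\,\eps_{j-1}+\mu_- .
\]
Thus $\limsup_j\eps_j\le\mu_-/(\mu_++\mu_-)<\eps$, and we may fix $J$ with $\eps_J<\eps$. Append a long path after $v_J$, containing at least a $1-\eps$ fraction of all vertices. By~\eqref{eq:mono}, the average error is at most $2\eps$. Letting $\eps\to0$ gives the family.

The graph is connected and has maximum degree $5$. Each gadget splits into columns $\{u_i,w_i,u_i',w_i'\}$ and $\{c_t,c_t',x_t,y_t\}$, with $y_1$ omitted. Its edges lie within a column or between consecutive columns. For the $j$-th copy, use bags consisting of two consecutive columns and $v_j$. Put the bag $\{v_j,v_{j+1}\}$ between consecutive copies, and end with the edges of the long path. Every bag has at most $9$ vertices, so the pathwidth is at most $8$. By~\eqref{eq:pw}, $\rho\le8$.
\end{proof}

\section{Proofs in Section~\ref{sec:positive}}\label{app:positive}

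\begin{proof}[Proof of Proposition~\ref{prop:small}]
Call a family \emph{small} if it satisfies the hypotheses. By Theorem~\ref{thm:main}, it suffices to show that $\rho\to\infty$ in every small family. Suppose not. After passing to a subsequence, Lemma~\ref{lem:sweep} gives a small family with bounded star number and with path decompositions satisfying $\alpha(B_i)\le k$ for a constant $k$. Among all small families with these two properties, choose one with $k$ least.

For $G$ in this family, let $P$ be the vertex set of a shortest path from the first nonempty bag to the last. Then $|P|\le n^{o(1)}$, and $P$ meets every nonempty bag.

Tur\'an's theorem gives $\alpha(X)\ge|X|^2/(2|E|+n)$ for every $X\subseteq V$. Also $\alpha(N[Y])\le d(G)|Y|$ for every $Y\subseteq V$. Together these give $|N[Y]|^2\le|Y|\,n^{1+o(1)}$. Applying this twice,
\[
|N[P]|\le n^{1/2+o(1)},\qquad |N[N[P]]|\le n^{3/4+o(1)}.
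\]
Take a breadth-first spanning forest whose roots are the vertices of $P$, and delete $N[P]$. At most $n^{3/4+o(1)}$ trees remain, since their roots lie in $N[N[P]]$. Those with fewer than $n^{1/5}$ vertices cover $o(n)$ vertices. So for large $n$ the other trees cover at least $n/2$ vertices. One of them induces a graph $G'$ whose average degree is at most twice that of $G$.

The graph $G'$ is connected and has at least $n^{1/5}$ vertices. Its diameter is at most twice that of $G$, and $d(G')\le d(G)$. So the graphs $G'$ form a small family with bounded star number. But $V(G')$ is separated from $P$, and $P$ meets every nonempty bag. Hence $\alpha(B_i\cap V(G'))\le k-1$ for all $i$, which contradicts the choice of $k$.
\end{proof}

\end{document}
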